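# A Short Proof that Producers Learn Stochastic Demand

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Flåm and Sandsmark study producers who revise a two-dimensional belief about demand by averaging noisy observations in a compact convex set. The noise is independent and identically distributed, and the weights are square summable but not summable. Their main theorem gives almost sure convergence when the mean observation map is continuously differentiable, has divergence below 2, and has isolated fixed points. This note proves that theorem from Green's formula and a variance computation. It uses no differential equation, Poincaré–Bendixson theory, chain recurrence, or martingale convergence theorem. The proof also yields a finite-time bound on the mean square error of predictions about average demand.

*Key words:* learning, stochastic approximation, Green's formula, divergence, Cournot oligopoly.

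*JEL classification:* C62, C72, D83.

## 1. INTRODUCTION

This note concerns a market whose suppliers know their costs but not the demand they face. They share an estimate $p=(p_1,p_2)$ of the expected price and the expected slope of the price curve. They produce accordingly, observe a price and a slope, and move the estimate a little towards what they saw. Let $f(p)$ be the mean observation under belief $p$, and suppose $f$ is smooth with isolated fixed points. Flåm and Sandsmark (2000, Theorem 1) show that suitably weighted averaging on a compact convex set then converges whenever $\operatorname{div}f<2$. *Can one see this directly from the recursion?*

The proofs known to me pass through the differential equation $\dot p=f(p)-p$. Flåm and Sandsmark combine the Poincaré–Bendixson theorem and Bendixson's criterion with the limit set theory of Benaïm (1996).[^1] The shortest earlier argument I know is the one for area-decreasing planar flows, due to Benaïm and Hirsch (1999) and presented in Benaïm (1999). It has four parts:

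1. Martingale and Gronwall estimates show that the process tracks the flow.
2. The limit set of the process is therefore internally chain recurrent.
3. Contraction of area prevents that set from separating the plane.
4. A theorem of Hirsch and Pugh (1988) then forces it to consist of equilibria.

One inequality can replace all four parts. Put $g(p)=f(p)-p$. Since $\operatorname{div}g$ is negative on a compact set, a fixed multiple of $-\operatorname{div}g$ dominates $|\operatorname{curl}g|$. By Green's formula, the *circulation* of $g$ along a loop is then at most that multiple of the absolute *flux* across it. A path that roughly follows $g$ has little flux, while its circulation is roughly the integral of its squared speed. That integral is thus bounded, and the path must slow down.

Several ingredients are borrowed. Applying Green's formula to the flux is Bendixson's (1901) idea, and Flåm (1998), which I have not been able to consult, applies Green's theorem to fictitious play. Comparing curl with divergence amounts to tilting the field, in the spirit of Duff's (1953) rotated vector fields. The auxiliary sequence in Step 2 below is that of Bravo and Cominetti (2024); see also Chandak (2026). Step 4 is a standard kind of argument for gradient methods; see Alber, Iusem and Solodov (1998) and Bertsekas and Tsitsiklis (2000). What I have not seen elsewhere is inequality (4) and its use to prove convergence.

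Section 2 states and proves the theorem. Section 3 applies it to two markets, and Section 4 records what else the proof gives.

## 2. REPEATED MARKET INTERACTION

Beliefs lie in a nonempty compact convex set $\mathbb P\subset\mathbb R^2$. Under belief $p$ and random shock $\xi$, the producers observe $F(p,\xi)\in\mathbb P$, where $F$ is jointly measurable. Starting from a given $p^0\in\mathbb P$, they update by

$$p^{t+1}=(1-\lambda_t)p^t+\lambda_tF(p^t,\xi^t). \tag{1}$$

The shocks $\xi^0,\xi^1,\dots$ are independent copies of $\xi$. The weights $\lambda_t\in[0,1]$ are deterministic, with

$$\sum_t\lambda_t=\infty,\qquad \sum_t\lambda_t^2<\infty. \tag{2}$$

These are the standing assumptions of Flåm and Sandsmark. By convexity, $f(p):=EF(p,\xi)$ belongs to $\mathbb P$.

For vectors and fields in the plane, write $u\times v=u_1v_2-u_2v_1$, $\operatorname{div}g=\partial_1g_1+\partial_2g_2$ and $\operatorname{curl}g=\partial_1g_2-\partial_2g_1$. The only result from planar analysis that we need is Green's formula. If a simple closed polygon $\gamma$ bounds the region $R$, and $g$ is continuously differentiable on $R$ up to the boundary, then

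$$\int_\gamma g\cdot dx=\pm\iint_R\operatorname{curl}g,\qquad \int_\gamma g\times dx=\pm\iint_R\operatorname{div}g, \tag{3}$$

where the sign depends on the orientation of $\gamma$.

**Theorem 1 (Almost sure convergence of beliefs; Flåm and Sandsmark).** *Under the standing assumptions, let $f$ be continuously differentiable on $\mathbb P$, with $\operatorname{div}f<2$ there and with only isolated fixed points. Then, for every $p^0\in\mathbb P$, the sequence (1) converges almost surely to a fixed point of $f$.*

**Proof.** Put $g(p):=f(p)-p$ and let $D$ be the diameter of $\mathbb P$, so that $|g|\le D$. Since $\mathbb P$ is compact and convex, $g$ has a Lipschitz constant $M$. Since $\operatorname{div}g=\operatorname{div}f-2$ is continuous and negative, there is a constant $K\ge0$ with

$$|\operatorname{curl}g|\le-K\operatorname{div}g\quad\text{on }\mathbb P.$$

*Step 1: A path that nearly follows $g$ must slow down.* We show that every polygonal path $x:[0,S]\to\mathbb P$ (continuous, with finitely many affine pieces) satisfies

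$$\int_0^S|\dot x|^2\,ds\;\le\;2(1+K)D^2+(1+K)^2\int_0^S|\dot x-g(x)|^2\,ds. \tag{4}$$

For a polygonal path $\gamma$ in $\mathbb P$, define

$$W(\gamma):=\int_\gamma g\cdot dx-K\int_\gamma|g\times dx|.$$

This quantity is additive under concatenation. We claim that $W(\gamma)\le0$ when $\gamma$ is closed. If $\gamma$ is a simple polygon, its inside $R$ lies in $\mathbb P$ by convexity, and (3) gives

$$\int_\gamma g\cdot dx\le\iint_R|\operatorname{curl}g|\le-K\iint_R\operatorname{div}g\le K\int_\gamma|g\times dx|.$$

If $\gamma$ runs out and back along one segment, then $\int_\gamma g\cdot dx=0$, and again $W(\gamma)\le0$.

Every closed polygonal path splits into loops of these two kinds. Indeed, subdivide its edges at all corners and crossings, so that any two edges either coincide or meet at most in a common endpoint. If the resulting closed walk repeats a vertex, other than by its final return, cut it there into two shorter closed walks. Continue until no loop repeats a vertex. This proves the claim.

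Now close the given path $x$ by a chord. The chord has length at most $D$, so it contributes at least $-(1+K)D^2$ to $W$. Hence $W(x)\le(1+K)D^2$. On the other hand, with $w:=\dot x-g(x)$, the integrand of $W(x)$ is

$$|\dot x|^2-w\cdot\dot x-K|w\times\dot x|\;\ge\;|\dot x|^2-(1+K)|w||\dot x|\;\ge\;\tfrac12|\dot x|^2-\tfrac12(1+K)^2|w|^2.$$

Integration gives (4).

*Step 2: Removing the noise.* Average the mean observations in place of the actual ones:

$$y^0:=p^0,\qquad y^{t+1}:=(1-\lambda_t)y^t+\lambda_tf(p^t)\in\mathbb P.$$

The gap $r^t:=p^t-y^t$ satisfies $r^{t+1}=(1-\lambda_t)r^t+\lambda_te^t$, where $e^t:=F(p^t,\xi^t)-f(p^t)$. We have $|e^t|\le D$, and $e^t$ has mean zero given $\xi^0,\dots,\xi^{t-1}$, which determine $r^t$. Therefore

$$E|r^{t+1}|^2\le(1-\lambda_t)E|r^t|^2+D^2\lambda_t^2.$$

Write $\Lambda_T:=\sum_{t<T}\lambda_t^2$. Since $r^0=0$, summation gives

$$\sum_{t<T}\lambda_tE|r^t|^2\le D^2\Lambda_T. \tag{5}$$

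*Step 3: The residuals are square summable.* Let $x$ be the polygonal path through $y^0,\dots,y^T$ that spends time $\lambda_t$ going from $y^t$ to $y^{t+1}$. Its velocity on that leg is

$$v^t:=f(p^t)-y^t=g(p^t)+r^t.$$

Along the leg, $|x-p^t|\le|r^t|+D\lambda_t$, and so

$$|\dot x-g(x)|\le|r^t|+M|x-p^t|\le(1+M)(|r^t|+D\lambda_t).$$

Thus (4) yields, for every realization,

$$\sum_{t<T}\lambda_t|v^t|^2\le2(1+K)D^2+2(1+K)^2(1+M)^2\sum_{t<T}\bigl(\lambda_t|r^t|^2+D^2\lambda_t^3\bigr).$$

Take expectations, and use (5), $\lambda_t^3\le\lambda_t^2$ and $|g(p^t)|^2\le2|v^t|^2+2|r^t|^2$. The result is

$$\sum_{t<T}\lambda_tE|g(p^t)|^2\le C(1+\Lambda_T),\qquad C:=10(1+K)^2(1+M)^2D^2. \tag{6}$$

By (2), the right side is bounded in $T$. Hence $a_t:=|g(p^t)|$ satisfies $\sum_t\lambda_ta_t^2<\infty$ almost surely.

*Step 4: Convergence.* Fix a realization with $\sum_t\lambda_ta_t^2<\infty$. Since $|p^{t+1}-p^t|\le D\lambda_t$, we have $|a_{t+1}-a_t|\le MD\lambda_t$, and therefore

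$$|a_{t+1}^3-a_t^3|\le3MD\,\lambda_t(a_t+MD\lambda_t)^2.$$

The right side is summable, so $a_t$ converges. Its limit is $0$ because $\sum_t\lambda_t=\infty$. By compactness, $p^t$ then approaches the set of fixed points of $f$.

That set is compact and discrete, hence finite. Choose $\delta>0$ such that distinct fixed points are more than $3\delta$ apart. Eventually $p^t$ stays within $\delta$ of the set and takes steps shorter than $\delta$. From then on its nearest fixed point cannot change, and $p^t$ converges to that point. □

## 3. EXAMPLES

Both examples come from Flåm and Sandsmark and keep the standing assumptions. Each of finitely many firms has a convex cost $c_i$ on $\mathbb R_+$. Under belief $p$, firm $i$ supplies the solution $q_i(p)$ of $p_1+p_2q_i\in\partial c_i(q_i)$, assumed unique and continuous in $p$. Total supply is $Q(p)=\sum_iq_i(p)$, and $\bar P(Q)$ is the expected price at supply $Q$.

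**3.1. Cournot oligopoly.** Let the mean observation be $f(p)=\bigl(\bar P(Q(p)),\bar P'(Q(p))\bigr)$. Suppose that $\bar P$ is nonincreasing, concave and twice continuously differentiable, and that $Q$ is continuously differentiable with nonnegative partial derivatives. Then

$$\operatorname{div}f=\bar P'\,\partial_1Q+\bar P''\,\partial_2Q\le0.$$

If the fixed points are isolated, Theorem 1 shows that outputs converge almost surely to a profile with $\bar P(Q)+\bar P'(Q)q_i\in\partial c_i(q_i)$ for all $i$. Each firm's expected profit is concave in its own output, so this profile is a Cournot–Nash equilibrium. Monopoly is the case of one firm.

**3.2. Price-taking firms.** Here $p_2\equiv0$, and we take $\mathbb P$ to be a compact segment. A segment contains no simple polygon, so Step 1 holds with $K=0$ and needs no derivatives. Beliefs therefore converge almost surely whenever $f$ is Lipschitz with isolated fixed points. This recovers Theorem 2 of Flåm and Sandsmark for prices confined to a compact interval.

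## 4. EXTENSIONS

The proof gives three things beyond Theorem 1. In each, the assumptions not mentioned remain in force.

First, isolation of the fixed points enters only in the last paragraph of the proof. Without it, $f(p^t)-p^t\to0$ still holds almost surely.

Second, independence serves only to give $e^t$ conditional mean zero. The theorem therefore holds for any $\mathbb P$-valued observations whose conditional mean, given the past, is $f(p^t)$.

Third, estimate (6) uses neither isolation nor (2), and holds for all deterministic weights in $[0,1]$. Over a fixed horizon $T$, the constant weight $\lambda_t=T^{-1/2}$ gives

$$\frac1T\sum_{t<T}E|f(p^t)-p^t|^2\le\frac{2C}{\sqrt T}.$$

This bounds how far, on average, beliefs are from the mean observations they generate. It does not give a rate for the distance to a fixed point.

[^1]: On that route one must exclude not only periodic orbits but also cycles of orbits joining equilibria. A noisy process may follow such a cycle even when every exact orbit converges. The proof below needs no such case distinction.
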